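\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper, left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{An Elementary Proof of the Polynomial Estimates for Cyclic Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Reich and Zalas on polynomial rates for cyclic projections onto closed subspaces $M_1,\ldots,M_m$ of a real Hilbert space. All five of their rates follow from the fact that $m^2\|y_k\|^2+k^2\|y_k-y_{k+1}\|^2$ does not increase along the iterates $y_k$, which we check by completing a square. The optimality of all five exponents, when $\sum_{i=1}^m M_i^\perp$ is not closed, reduces to summing a geometric series. Beyond elementary Hilbert space geometry, we use only the uniform boundedness principle.
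\end{abstract}

\section{Introduction}

Let $M_1,\ldots,M_m$ be closed linear subspaces of a real Hilbert space $\mathcal H$, and let $M$ be their intersection. We write $P_L$ for the orthogonal projection onto a closed subspace $L$ and $d(x,L)$ for the distance from $x$ to $L$. Given $y_0\in\mathcal H$, the method of cyclic projections produces the points
\begin{equation}\label{eq:yk}
  y_k:=T^ky_0,\quad k=1,2,\ldots,\qquad\text{where}\quad T:=P_{M_m}\cdots P_{M_1}.
\end{equation}
They converge in norm to $P_My_0$, by the theorems of von Neumann \cite{Neumann} and Halperin \cite{Halperin}. The speed of convergence is governed by the subspace
\begin{equation}
  Z:=M_1^\perp+\cdots+M_m^\perp\subset M^\perp.
\end{equation}
It is linear if $Z$ is closed \cite{BBL}, and it can be arbitrarily slow otherwise \cite{BDH,DH}. The increments, however, always decay at a definite rate, as Badea and Seifert showed \cite[Theorem 2.1 and Remark 4.2(b)]{BS}.

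\begin{theorem}\label{thm:BS}
  Every trajectory \eqref{eq:yk} satisfies $k\|y_k-y_{k-1}\|\to0$.
\end{theorem}

Their proof takes place in a complex space. It starts from the fact that the numerical range of $T$ lies in a Stolz domain, an idea going back to Delyon and Delyon \cite{DD} and Crouzeix \cite{Crouzeix}, and then applies the theory of Ritt operators. One may use the functional calculus of \cite{Crouzeix} instead. The numerical range is also the main tool of Swartworth et al.\ \cite{SNWKJ}, who obtained related dimension-free bounds for continual learning.

For starting points in $Y:=M\oplus Z$, the error $\|y_k-P_My_0\|$ itself decays polynomially. This was discovered by Borodin and Kopeck\'a \cite{BK}, who found the optimal rate $\mathcal O(k^{-1/2})$ for $m=2$ and asked for the optimal rate when $m\geq3$. Reich and Zalas \cite[Theorem 4.3]{RZ} proved that it is $\mathcal O(k^{-1/2})$ for every $m$. They also determined the optimal exponents, on both $\mathcal H$ and $Y$, for the increments and for the average distance to the subspaces. Their result is stated in full as Theorem \ref{thm:main} below.

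The proof in \cite{RZ}, which is the only one we know of, imports Theorem \ref{thm:BS} by complexification and compares ten sequences of operator norms in $\mathcal H$ and in Pierra's product space. Its optimality part relies, in addition, on Halperin's theorem and on the closedness criterion of \cite{BBL}. We prove the whole theorem without these ingredients. There are two simplifications.

\begin{enumerate}[label=\textbf{(C\arabic*)}]
  \item A single monotone quantity (Lemma \ref{lem:energy}) replaces numerical ranges, resolvents and functional calculus. In particular, Theorem \ref{thm:BS} is proved here and not assumed.
  \item The five optimality statements are reduced to one. We prove that one by explicitly decomposing an arbitrary vector into elements of $M,M_1^\perp,\ldots,M_m^\perp$ (Lemma \ref{lem:closed}).
\end{enumerate}

Several ideas are borrowed. The quantity in \textbf{(C1)} is a discrete version of the time-weighted energies that give smoothing estimates for parabolic equations; see \cite[Theorem 7.7]{Brezis} and \cite{LR}. We have not found it applied to products of projections. From \cite{RZ} we keep the passage to the adjoint, the splitting of a trajectory into halves, and the use of uniform boundedness followed by the summation of a tail. The origins of the one-cycle inequalities are given in Remark \ref{rem:origins}.

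Section \ref{sec:cycle} contains the inequalities for one cycle, Section \ref{sec:energy} the monotone quantity, and Section \ref{sec:rates} the theorem.

\section{One Cycle of Projections}\label{sec:cycle}

Put $Q_0:=I$, $Q_i:=P_{M_i}\cdots P_{M_1}$ and $R_i:=Q_{i-1}-Q_i=P_{M_i^\perp}Q_{i-1}$. Thus $R_ix\in M_i^\perp$ is the vector removed at the $i$th step of a cycle starting from $x$, and
\begin{equation}\label{eq:A}
  A:=I-T=R_1+\cdots+R_m.
\end{equation}
We work with the two continuous seminorms
\begin{equation}
  D(x):=\Big(\sum_{i=1}^m\|R_ix\|^2\Big)^{1/2}
  \quad\text{and}\quad
  \rho(x):=\Big(\sum_{i=1}^m d^2(x,M_i)\Big)^{1/2}.
\end{equation}
By the Pythagorean theorem, $\|R_ix\|^2=\|Q_{i-1}x\|^2-\|Q_ix\|^2$. Hence
\begin{equation}\label{eq:D}
  D(x)^2=\|x\|^2-\|Tx\|^2=2\langle Ax,x\rangle-\|Ax\|^2.
\end{equation}
Let $\mathbf Z$ be the Hilbert space $M_1^\perp\times\cdots\times M_m^\perp$ with $\|\mathbf z\|^2:=\sum_i\|z_i\|^2$. The operator $S\colon\mathbf Z\to\mathcal H$ given by $S\mathbf z:=\sum_i z_i$ has range $Z$, and $S^*x=(P_{M_i^\perp}x)_{i=1}^m$. Therefore $\rho(x)=\|S^*x\|$.

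\begin{lemma}\label{lem:cycle}
  For every $x\in\mathcal H$,
  \begin{gather}
    \tfrac12D(x)\leq\rho(x)\leq mD(x),\label{eq:equiv}\\
    \rho(x)^2\leq 2m^2\|x\|\,\|Ax\|,\label{eq:interp}\\
    \|Ax\|^2\leq mD(x)D(Ax).\label{eq:sector}
  \end{gather}
\end{lemma}

\begin{proof}
  Since $Q_ix\in M_i$, we have $d(x,M_i)\leq\|x-Q_ix\|\leq\sum_{j\leq i}\|R_jx\|\leq\sqrt m\,D(x)$. Hence $\rho\leq mD$. Next, by \eqref{eq:A} and the Cauchy--Schwarz inequality,
  \begin{equation}\label{eq:bilinear}
    \langle Ax,y\rangle=\sum_{i=1}^m\langle R_ix,P_{M_i^\perp}y\rangle\leq D(x)\rho(y),\qquad y\in\mathcal H.
  \end{equation}
  Taking $y=Ax$ and using $\rho\leq mD$ gives \eqref{eq:sector}. Finally, $D(x)^2\leq2\langle Ax,x\rangle$ by \eqref{eq:D}. Bounding this inner product by $D(x)\rho(x)$ gives $D\leq2\rho$, and bounding it by $\|x\|\,\|Ax\|$ gives \eqref{eq:interp}.
\end{proof}

\begin{remark}\label{rem:origins}
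  Comparisons like \eqref{eq:equiv} are standard in the study of linear convergence; see \cite{Xu} and the proof of \cite[Theorem 3.3]{BS}. Inequality \eqref{eq:interp} is a variant of \cite[Lemma 3.1]{RZ}. The bound $\langle Ax,y\rangle\leq mD(x)D(y)$ behind \eqref{eq:sector} is a real counterpart of the sector condition on the numerical range in \cite{Crouzeix,DD}.
\end{remark}

\section{A Monotone Energy}\label{sec:energy}

The increments $Ay_k=y_k-y_{k+1}$ form a trajectory of $T$ too, so \eqref{eq:D} applies to them as well as to the iterates. Inequality \eqref{eq:sector} links the losses of squared norm along these two trajectories.

\begin{lemma}\label{lem:energy}
  For every $y_0\in\mathcal H$, the sequence $E_k:=m^2\|y_k\|^2+k^2\|Ay_k\|^2$, $k\geq0$, is nonincreasing. In particular,
  \begin{equation}\label{eq:energy}
    k^2\|AT^kx\|^2\leq m^2\big(\|x\|^2-\|T^kx\|^2\big),\qquad x\in\mathcal H,\quad k\geq0.
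  \end{equation}
\end{lemma}

\begin{proof}
  Put $v_k:=Ay_k$, so that $v_{k+1}=Tv_k$. Apply \eqref{eq:D} to $y_k$ and to $v_k$, and then use $\|v_k\|^2\leq mD(y_k)D(v_k)$, which is \eqref{eq:sector}. This gives
  \begin{align*}
    E_k-E_{k+1}&=m^2D(y_k)^2+(k+1)^2D(v_k)^2-(2k+1)\|v_k\|^2\\
    &\geq\big(mD(y_k)-(k+1)D(v_k)\big)^2\geq0.
  \end{align*}
  Inequality \eqref{eq:energy} is $E_k\leq E_0$ for $y_0=x$.
\end{proof}

From \eqref{eq:energy}, \eqref{eq:interp} and $\|T\|\leq1$ we obtain, for all $x\in\mathcal H$ and $k\geq1$,
\begin{equation}\label{eq:uniform}
  \|AT^kx\|\leq\frac mk\,\|x\|
  \quad\text{and}\quad
  \rho(T^kx)\leq\sqrt{\frac{2m^3}{k}}\,\|x\|.
\end{equation}

\section{Polynomial Rates and Their Optimality}\label{sec:rates}

All the optimality statements will be derived from the next lemma. Constants implicit in $\mathcal O(\cdot)$ may depend on the starting point.

\begin{lemma}\label{lem:closed}
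  Let $\varepsilon>0$. If $\rho(T^kz)=\mathcal O(k^{-1-\varepsilon})$ for every $z\in Z$, then $Z$ is closed.
\end{lemma}

\begin{proof}
  The uniform boundedness principle, applied to the operators $k^{1+\varepsilon}S^*T^kS$ on $\mathbf Z$, gives a constant $C$ such that $\rho(T^kS\mathbf z)\leq Ck^{-1-\varepsilon}\|\mathbf z\|$ for all $\mathbf z\in\mathbf Z$ and $k\geq1$. Given $x\in\mathcal H$, take $\mathbf z=(R_ix)_{i=1}^m$. Then $S\mathbf z=Ax$ and $\|\mathbf z\|=D(x)\leq2\rho(x)$, so
  \[
    \rho(T^kx-T^{k+1}x)\leq2Ck^{-1-\varepsilon}\rho(x).
  \]
  Choose $N\geq1$ with $2C\sum_{k\geq N}k^{-1-\varepsilon}\leq\frac12$. Since $\rho(T^kx)\to0$ by \eqref{eq:uniform}, summing over $k\geq N$ yields
  \[
    \rho(T^Nx)\leq\tfrac12\rho(x)\qquad\text{for all }x\in\mathcal H.
  \]
  Iterating, we get $\sum_{k\geq0}\rho(T^kx)\leq2\sum_{k<N}\rho(T^kx)<\infty$. As $\|R_iT^kx\|\leq2\rho(T^kx)$ by \eqref{eq:equiv}, each series $u_i:=\sum_{k\geq0}R_iT^kx$ converges in $M_i^\perp$. By \eqref{eq:A},
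  \[
    T^nx=x-\sum_{i=1}^m\sum_{k=0}^{n-1}R_iT^kx\ \longrightarrow\ w:=x-\sum_{i=1}^m u_i.
  \]
  Now $\rho(w)=\lim_n\rho(T^nx)=0$, that is, $w\in M$. Thus $\mathcal H=M+Z$. Since $Z\subset M^\perp$, it follows that $Z=M^\perp$.
\end{proof}

\begin{theorem}[Reich and Zalas]\label{thm:main}
  Let $\{y_k\}_{k=0}^\infty$ be given by \eqref{eq:yk}. For an arbitrary starting point $y_0\in\mathcal H$,
  \begin{align}
    \|y_k-y_{k-1}\|&=o(k^{-1}),\label{r1}\\
    {\textstyle\sqrt{\frac1m\sum_{i=1}^m d^2(y_k,M_i)}}&=o(k^{-1/2}).\label{r2}
  \end{align}
  For a starting point $y_0\in Y=M\oplus\sum_{i=1}^mM_i^\perp$,
  \begin{align}
    \|y_k-P_My_0\|&=\mathcal O(k^{-1/2}),\label{r3}\\
    \|y_k-y_{k-1}\|&=\mathcal O(k^{-3/2}),\label{r4}\\
    {\textstyle\sqrt{\frac1m\sum_{i=1}^m d^2(y_k,M_i)}}&=\mathcal O(k^{-1}).\label{r5}
  \end{align}
  If $\sum_{i=1}^mM_i^\perp$ is not closed and $\varepsilon>0$, then each of these five statements fails for some admissible $y_0$ when its right-hand side, $o(k^{-p})$ or $\mathcal O(k^{-p})$, is changed to $\mathcal O(k^{-p-\varepsilon})$.
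\end{theorem}

\begin{proof}
  The increment equals $\|Ay_{k-1}\|$ and the average distance equals $\rho(y_k)/\sqrt m$. It therefore suffices to study $\|Ay_k\|$ and $\rho(y_k)$ in their place. Throughout, $n:=\lfloor k/2\rfloor$.

  \medskip
  \emph{Rates on $\mathcal H$.} Inequality \eqref{eq:energy}, applied to $x=y_n$ with $k-n\geq k/2$ cycles, gives
  \begin{equation}\label{eq:half}
    k^2\|Ay_k\|^2\leq4m^2\big(\|y_n\|^2-\|y_k\|^2\big).
  \end{equation}
  The norms $\|y_k\|$ are nonincreasing, so they converge and the right-hand side tends to zero. This proves \eqref{r1}, and \eqref{r2} follows by \eqref{eq:interp}.

  \medskip
  \emph{Rates on $Y$.} Adding a vector of $M$ to $y_0$ adds the same vector to $P_My_0$ and to every $y_k$, which changes none of the three quantities. So we may assume that $y_0=S\mathbf z\in Z$, and then $P_My_0=0$. The adjoint $T^*=P_{M_1}\cdots P_{M_m}$ is the product of the same projections in reverse order, and $\rho$ does not depend on the order. The second bound in \eqref{eq:uniform} thus holds for $T^*$ as well, which means that
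  \begin{equation}\label{eq:dual}
    \|T^kS\|=\|S^*(T^*)^k\|\leq\sqrt{2m^3/k}.
  \end{equation}
  This proves \eqref{r3}. Now \eqref{eq:half} gives $\|Ay_k\|\leq2m\|y_n\|/k=\mathcal O(k^{-3/2})$, which is \eqref{r4}. Inserting both rates into \eqref{eq:interp} gives \eqref{r5}.

  \medskip
  \emph{Optimality.} Assume that $Z$ is not closed. Say that a rate \emph{improves by $\varepsilon>0$} if it holds with $\mathcal O(k^{-p-\varepsilon})$ for all admissible $y_0$. By Lemma \ref{lem:closed}, rate \eqref{r5} does not improve.

  If one of \eqref{r3} and \eqref{r4} improved by $\varepsilon$, then the other one and \eqref{eq:interp} would give $\rho(y_k)=\mathcal O(k^{-1-\varepsilon/2})$ for all $y_0\in Z$, contrary to Lemma \ref{lem:closed}.

  If \eqref{r2} improved by $\varepsilon$, then the uniform boundedness principle would give $\|S^*T^k\|=\mathcal O(k^{-1/2-\varepsilon})$. By \eqref{r3}, we would have
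  \[
    \rho(y_k)\leq\|S^*T^{k-n}\|\,\|y_n\|=\mathcal O(k^{-1-\varepsilon})\qquad\text{for all }y_0\in Z,
  \]
  again contrary to Lemma \ref{lem:closed}.

  Finally, if \eqref{r1} improved by $\varepsilon$, then \eqref{r2} would improve by $\varepsilon/2$ because of \eqref{eq:interp}, and this has just been excluded.
\end{proof}

\begin{remark}[Explicit Constants]
  The constants in \eqref{eq:uniform} and \eqref{eq:dual} depend only on $m$. For all $k\geq1$ and $y_0\in\mathcal H$, we have
  \[
    \|T^k-T^{k+1}\|\leq\frac mk
    \quad\text{and}\quad
    \frac1m\sum_{i=1}^md^2(y_k,M_i)\leq\frac{2m^2}{k}\,\|y_0\|^2.
  \]
  The second bound has the same order $m^2/k$ as the bound on cyclic forgetting that was obtained in \cite{SNWKJ} by means of numerical ranges.
\end{remark}

\end{document}
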